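# The Per-Dimension Cost of a Wrong Overlap Type: Exact for Normal Overlaps, Uncomputable in General

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-dimensional compositional predictor for the quaternion group that gets one overlap eigenvalue wrong has matrix loss four, twice the spectral lower bound. With two copies of the target and two wrong eigenvalues, the least loss is still four, and the bound is met. We ask what a wrong overlap type costs per dimension when the target is repeated many times. This rate equals twice a total variation distance, for all targets and types, exactly when the overlap is normal. For arbitrary finite overlap and uniform sampling, two linear programs determine it within a factor of four. Some such factor is unavoidable. For every nontrivial finite overlap group, including the group of order two, we construct two fixed finite factors for which it is undecidable whether the rate of a faithful target lies below one constant or above a larger one. Thus no effective system of certificates captures the true cost of a wrong type at all widths.

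## 1 Introduction

Sargsyan [10] computes the error forced on a predictor for $Q_8$ that represents the shared element $-1$ incorrectly. In dimension two, one wrong eigenvalue costs four, although the general bound $2(d-r_{\max})$ accounts for only two.

Now take two copies of the target and require two wrong eigenvalues. Repeating the predictor costs eight. Placing both wrong eigenvalues in one copy costs four, which is exactly the bound. In this example the excess over the bound is a rounding effect. We ask whether it always is and, if not, whether the cost that survives repetition can still be computed before training.

**Setup.** A predictor consists of unitary representations of two finite groups $A$ and $B$ that agree on $C=A\cap B$. We prescribe its restriction to $C$ up to equivalence and compare its cross-region products with a target. The *separation rate* is the least loss per dimension as the target and the prescribed type are repeated together.

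**Mechanism.** If $C$ is normal, every representation splits according to orbits of overlap characters. An optimal predictor keeps some blocks of the target and replaces the others. If $C$ is not normal, the prescribed type can instead act as a rank budget on each factor. Each module must then choose which part of the target to keep, and the loss depends on the angles between the two choices. We make this choice encode quantum three-colouring.

**Connection to learning.** The certificate of [10, Theorem 7] converts a lower bound on the separation into a lower bound on a model's matrix error. The rate is the best per-dimension input to that certificate that is valid for every multiplicity of the target.

**Related work.** The separation is defined in [10], which proves the lower bound for central cyclic overlap and computes the fixed-target quaternion values in dimension two. Averaging to obtain intertwiners is standard in stability theory [6]. The cut-and-replace construction in our factor-four bound is that of Gerasimova and Shchepin [5, Lemma 4].

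Our source of undecidability is $\mathrm{MIP}^*=\mathrm{RE}$ [9], in the three-colouring form of Culf and Mastel [3] and Harris [7]. The closest earlier phenomenon we know is due to Gangbo, Jekel, Nam and Shlyakhtenko [4]: optimal couplings of certain matrix tuples cannot be approximated in finite dimensions. There, both noncommutative laws are prescribed. Here the groups are fixed, and a single eigenvalue count can be the only constraint. We also use quantum expanders built from group representations [8]. Controlled expanders appear in an earlier hardness proof [2].

**Contributions.**

**1. When the spectral bound is exact.** We extend the bound to every finite overlap. It equals the rate for all targets and types if and only if the overlap is normal (Theorem 3).

**2. A certificate within a factor of four.** Two linear programs approximate the rate for all finite factors (Theorem 4). The spectral bound can miss by an unbounded factor.

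**3. Uncomputability.** Our main result is that approximating the rate is undecidable, with a constant gap, fixed factors and any prescribed nontrivial overlap group (Theorem 5).

Section 4 solves the quaternion example for every number of copies. Section 5 gives the reduction. Detailed proofs are in the appendices.

## 2 Setup and Definitions

Let $G=\langle A,B\rangle$ be finite, with $C=A\cap B$ and $\widetilde G=A*_CB$. Fix a target $t:G\to\mathrm U(d)$. A *predictor* is a representation $\rho:\widetilde G\to\mathrm U(d)$, and its *type* is the equivalence class of $\rho|_C$. A type is *admissible* if some predictor has it. Following [10], set

$$
\mathcal L(\rho)=\mathbb E_{(a,b)\sim\mu}\|\rho(a)\rho(b)-t(ab)\|_F^2,\qquad c_t(\sigma)=\min_{\rho\text{ of type }\sigma}\mathcal L(\rho).
$$

Unless stated otherwise, $\mu$ is uniform on $A\times B$. We call $\mu$ *orbit-complete* if it is invariant under $(a,b)\mapsto(ca,b)$ for every $c\in C$. The trace $\operatorname{tr}$ and norm $\|\cdot\|_F$ are unnormalized. Their normalized versions are $\tau$ and $\|\cdot\|_2$.

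**Definition 1** (Separation rate). For admissible $\sigma$, put $c^{(k)}=c_{t^{\oplus k}}(\sigma^{\oplus k})$ and

$$
\bar c=\bar c_t(\sigma)=\lim_{k\to\infty}\frac{c^{(k)}}{kd}=\inf_k\frac{c^{(k)}}{kd}.
$$

Direct sums make $c^{(k)}$ subadditive, so the limit exists and equals the infimum.

**Definition 2** (Profiles). The *profile* $\nu_\pi$ of a representation of a finite group assigns to each irreducible the fraction of the dimension occupied by its isotypic component. Restriction to $C$ induces a stochastic linear map $\operatorname{Res}$ on profiles. With $\mathrm{TV}(\nu,\nu')=1-\sum_\lambda\min(\nu(\lambda),\nu'(\lambda))$, set

$$
\Delta=\mathrm{TV}(\nu_\sigma,\nu_{t|_C}),\qquad \delta_H=\min_{\operatorname{Res}\nu=\nu_\sigma}\mathrm{TV}(\nu,\nu_{t|_H})\quad(H=A,B).
$$

The minimum is over probability vectors on the irreducibles of $H$, so it is a rational linear program. Stochastic maps contract total variation, hence $\delta_H\ge\Delta$. For cyclic $C$, the bound $2(d-r_{\max})$ of [10] is $2d\Delta$.

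## 3 The Separation Rate

### 3.1 Exactness and approximation

**Theorem 3** (Normality criterion). *For every orbit-complete $\mu$, we have $\bar c\ge2\Delta$, with equality if $C$ is normal in $G$. If $C$ is not normal, the inequality is strict for the regular target, the trivial type and uniform sampling.*

**Theorem 4** (Linear-programming certificate). *Under uniform sampling,*

$$
\delta_A+\delta_B\le\bar c\le4(\delta_A+\delta_B).
$$

The improvement over $2\Delta$ can be arbitrarily large. Let $\mathsf H_n$ be the group of $n\times n$ signed permutation matrices, which is irreducible on $\mathbb C^n$. Take $A=\mathsf H_n$, $z=\operatorname{diag}(-1,1,\dots,1)$ and $B=\langle z,e^{2\pi\mathrm i/3}I\rangle$, so that $C=\langle z\rangle$. For the defining target and the trivial type, $2\Delta=2/n$, whereas $\delta_A=1$.

### 3.2 Main theorem

Call a matrix *monomial* if each row and column has exactly one nonzero entry and that entry is a root of unity. Finitely many such matrices generate a finite group.

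**Theorem 5** (Uncomputability). *For every nontrivial finite group $C$, there are finite groups $A,B$ containing $C$ and rationals $0<c_0<c_1$ for which the following promise problem is undecidable.*

***Input.*** *A monomial representation $t$ of $A*_CB$ that is injective on $A\cup B$, and an admissible type $\sigma$. Thus $t$ is a faithful target for the finite group $G$ that it generates.*

***Question.*** *Is $\bar c_t(\sigma)\le c_0$, or is $\bar c_t(\sigma)\ge c_1$?*

*The same holds for uniform sampling on the strict cross pairs $(A\setminus C)\times(B\setminus C)$.*

**Corollary 6.** *For these fixed groups:*

1. *No algorithm replaces the factor four of Theorem 4 by a factor below $c_1/c_0$.*
2. *No computable function of $(t,\sigma)$ bounds the number of copies needed to come within $(c_1-c_0)/2$ of the rate.*
3. *Every sound, recursively enumerable system of certificates fails to certify $\bar c>c_0$ for some input with $\bar c\ge c_1$.*

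*Proof.* The first statement is immediate. Each $c^{(k)}$ is the minimum of a polynomial on a compact real algebraic set, all with algebraic coefficients, and is therefore computable [12]. This gives the second. If the third failed, we could decide the problem by searching in parallel for a certificate and for a $k$ with $c^{(k)}<kdc_1$. □

**Proof sketch of Theorem 5. Why a type imposes a rank budget.** Some local constituents of the target are almost entirely fixed by $C$. We prescribe a type with so few moved dimensions that the predictor can essentially use only these constituents. It can afford all of them for $B$, but only a third for $A$. Choosing that third means choosing a projection $p$.

**Why the loss tests the projection.** At the optimum, the two modules nearly trisect the principal angles between the retained subspaces. The mean squared cosine of these angles does not depend on $p$. A strictly concave bound then shows that the best value requires the angles to be equal.

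**Why the test is undecidable.** Equal angles mean that prescribed triples of conjugates of $p$ sum to the identity. A bounded number of such equations can express quantum three-colouring.

## 4 The Quaternion Separation for Every Multiplicity

**Proposition 7.** *Let $A=\langle i\rangle$ and $B=\langle j\rangle$ in $Q_8$. Let $t$ be a $d$-dimensional multiple of the faithful irreducible, and let $\mu$ be uniform on $(\pm i,\pm j)$. If the type gives $\rho(-1)$ exactly $m$ negative eigenvalues, then*

$$
c_t(\sigma)=2d-4\lfloor m/2\rfloor .
$$

For $d=2$ these are the values $4,4,0$ of [10]. In every dimension, the excess over $2(d-m)$ is two for odd $m$ and zero for even $m$. The proof is in Appendix B.

## 5 Encoding a Tiling Problem in the Target

**Definition 8** (Tiling defect). Let $U=(U_{ji})$, with $1\le j\le r$ and $1\le i\le3$, be an array of monomial $N\times N$ matrices, where $3\mid N$. For a projection $p\in M_N\otimes M_k$ with $\tau(p)=1/3$, set

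$$
\operatorname{def}(U,p)=\frac1r\sum_{j=1}^r\Big\|\sum_{i=1}^3U_{ji}\,p\,U_{ji}^*-I\Big\|_2^2 .
$$

Here $U_{ji}$ acts on the first tensor factor. Let $\operatorname{def}(U)$ be the infimum over $k$ and $p$.

**Proposition 9.** *There are an integer $r$ and a constant $\varepsilon_1>0$ such that it is undecidable whether an array with $r$ rows has $\operatorname{def}(U)=0$ or $\operatorname{def}(U)\ge\varepsilon_1$.*

The proof is in Appendix C. Fix this $r$.

**The groups.** Let $q=|C|\ge2$, and let $\lambda$ be the regular permutation representation of $C$. For $n\ge q$, put $\zeta=\lambda\oplus I_{n-q}$ and

$$
A=\mathsf H_{3r}\times\mathsf H_q\times\mathsf H_n,\qquad B=\mathsf H_r\times S_{q+3}\times\mathsf H_n .
$$

Embed $c\in C$ as $(I,\lambda(c),\zeta(c))$ in $A$ and as $(I,I_3\oplus\lambda(c),\zeta(c))$ in $B$.

**The target.** Let $\mathcal H=\mathbb C^r\otimes\mathbb C^{q+3}\otimes\mathbb C^n\otimes\mathbb C^N$. The first two factors divide $\mathcal H$ into blocks $(j,i)$. Let $W$ act on block $(j,i)$ as $I_n\otimes U_{ji}$ if $i\le3$, and as the identity otherwise. Splitting $\mathbb C^r\otimes\mathbb C^{q+3}=\mathbb C^{3r}\oplus(\mathbb C^r\otimes\mathbb C^q)$, define

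$$
\begin{aligned}
t_0(g,h,y)&=W\big[(g\oplus(I_r\otimes h))\otimes y\otimes I_N\big]W^*&&\text{on }A,\\
t_0(g,\pi,y)&=g\otimes\pi\otimes y\otimes I_N&&\text{on }B.
\end{aligned}
$$

Both restrict to $I_r\otimes(I_3\oplus\lambda)\otimes\zeta\otimes I_N$ on $C$. The array enters only through $W$, a change of basis that commutes with the overlap.

The group $\widetilde G$ is virtually free [11, §II.2.6], hence residually finite. Fix a finite permutation representation $t_1$ of it, of dimension $d_1$, that is injective on $A\cup B$. The target is $t=t_0\oplus t_1$. Tensoring $U$ with an identity matrix preserves its defect, so we may assume $N\ge d_1$.

**The type.** Let $\sigma$ consist of $rN$ copies of $\lambda$, completed to dimension $d=\dim t$ by trivial representations. Up to trivial summands, it is the restriction of $N/3$ copies of the $A$-representation $\mathbb C^{3r}\otimes\mathbb C^n$, and also of $N$ copies of the $B$-representation $\mathbb C^r\otimes\mathbb C^n$. Hence it is admissible.

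Set

$$
w=(q+3)^{-1/2},\qquad \phi=\tfrac13\arccos w,\qquad \gamma=\cos\phi,\qquad c_*=2-2w^3\gamma^3 .
$$

For overlap of order two, $c_*\approx1.855$.

**Proposition 10** (The rate measures the defect). *There are $\kappa,K>0$, depending only on $q$, such that*

$$
c_*+\kappa\operatorname{def}(U)-K/n\;\le\;\bar c_t(\sigma)\;\le\;c_*+K\sqrt{\operatorname{def}(U)+1/n}.
$$

The proof is in Appendix D.

*Proof of Theorem 5.* The subgroup $C$ has index at least $n$ in each factor. The two sampling distributions therefore differ by at most $2/n$ in total variation. Each pair has loss between $0$ and $4$ per dimension, so the two rates differ by at most $8/n$.

Fix $n$ large enough that there are rationals $c_0,c_1$ with

$$
c_*+K/\sqrt n+8/n<c_0<c_1<c_*+\kappa\varepsilon_1-(K+8)/n .
$$

This fixes $A$, $B$ and $t_1$. The map $U\mapsto(t,\sigma)$ is computable. By Proposition 10, it sends the two cases of Proposition 9 to $\bar c\le c_0$ and $\bar c\ge c_1$, under either distribution. □

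## 6 Discussion and Conclusion

**What the theorems say.** The difficulty of computing the rate depends on how the overlap sits inside the factors. Every normal overlap gives the formula $2\Delta$, even if it is nonabelian. Every nontrivial finite group, even of order two, also occurs as an overlap for which no algorithm computes the rate. The best universal approximation factor available to an algorithm is greater than one and at most four.

**Scope and limitations.** We do not determine that factor, and we do not claim that every non-normal overlap is hard. The sizes of $A$ and $B$ depend on the gap in the cited colouring theorem, which we do not estimate. Theorem 5 concerns a family of targets and does not exhibit one target whose rate is an uncomputable number. All losses are matrix losses. Conclusions about classification need the further hypotheses of [10, Section 6].

## A Averaged Intertwiners and the Computable Bounds

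When working with $k$ copies, we write $t$ for $t^{\oplus k}$ and put $D=kd$. For a predictor $\rho$, define the contractions

$$
X=\mathbb E_{a\in A}\,\rho(a)t(a)^*,\qquad Y=\mathbb E_{b\in B}\,\rho(b)t(b)^* .
$$

Under uniform sampling, expanding the square gives

$$
\mathcal L(\rho)=2D-2\operatorname{Re}\operatorname{tr}(X^*Y).\tag{1}
$$

The map $T\mapsto\mathbb E_a\rho(a)Tt(a)^*$ is the orthogonal projection onto the intertwiners from $t|_A$ to $\rho|_A$. Thus $X$ is the intertwiner nearest to $I$, and $\operatorname{tr}T=\operatorname{tr}(X^*T)$ for every intertwiner $T$. In particular, for every projection $Q$ commuting with $t(A)$,

$$
\operatorname{tr}(XQ)=\|XQ\|_F^2.\tag{2}
$$

The same statements hold for $Y$ and $B$. By Schur's lemma, an intertwiner between $D$-dimensional representations $\pi,\pi'$ has rank at most $D(1-\mathrm{TV}(\nu_\pi,\nu_{\pi'}))$.

*Proof of Theorem 4.* We have $\|X\|_F^2\le\operatorname{rank}X\le D(1-\delta_A)$, and likewise for $Y$. By (1),

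$$
\mathcal L\ge2D-\|X\|_F^2-\|Y\|_F^2\ge D(\delta_A+\delta_B).
$$

For the upper bound, take rational optimizers of the two programs and a $k$ that clears all denominators in the multiplicities. For $H=A,B$, remove the surplus irreducibles from $t|_H$ and insert the missing ones. The resulting representation $\rho_H^0$ has the required type. It agrees with $t$ outside the range of an invariant projection $R_H$ of rank $\delta_HD$. On that range, the two representations have no common constituent.

Let $S$ project onto $\operatorname{ran}R_A+\operatorname{ran}R_B$. Both $\rho_H^0|_C$ agree with $t|_C$ on the invariant subspace $\ker S$, so they are equivalent on $\operatorname{ran}S$. Choose a unitary $u=(I-S)+u_0$, with $u_0$ supported on $\operatorname{ran}S$, such that $u\rho_B^0u^*=\rho_A^0$ on $C$. Changing the sign of $u_0$ if necessary, assume $\operatorname{Re}\operatorname{tr}(u_0(S-R_B))\ge0$.

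For the predictor $(\rho_A^0,u\rho_B^0u^*)$, we have $X=I-R_A$, and $u(I-R_B)$ is a $B$-intertwiner. Hence

$$
D-\operatorname{tr}Y=\|I-Y\|_F^2\le\|I-u(I-R_B)\|_F^2\le\operatorname{rank}R_B+2\operatorname{rank}(S-R_B)\le(\delta_B+2\delta_A)D .
$$

By (1),

$$
\mathcal L=2(D-\operatorname{tr}Y)+2\operatorname{Re}\operatorname{tr}(R_AY)\le(6\delta_A+2\delta_B)D.
$$

Exchanging the factors gives a predictor with loss at most $(2\delta_A+6\delta_B)D$. The smaller bound is at most $4(\delta_A+\delta_B)D$. □

*Proof of Theorem 3.* Put $Z=\mathbb E_{c\in C}\,t(c)^*\rho(c)$. This is a contractive $C$-intertwiner, so its nuclear norm is at most $D(1-\Delta)$. For orbit-complete $\mu$,

$$
\mathcal L=2D-2\,\mathbb E_\mu\operatorname{Re}\operatorname{tr}\big(t(ab)^*Z\rho(a)\rho(b)\big)\ge2D\Delta.\tag{3}
$$

Suppose $C$ is normal. Then $\widetilde G$ permutes the irreducibles of $C$. In any representation of $\widetilde G$, the isotypic components belonging to an orbit $O$ span a subrepresentation, in which all members of $O$ have the same multiplicity.

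Let $a_O$ and $b_O$ be the dimensions of these subrepresentations in one copy of the target and in some predictor of type $\sigma$. Then $d\Delta=\sum_O(b_O-a_O)_+$. Choose $k$ divisible by every nonzero $a_O$ and $b_O$. For each $O$, keep copies of the target's $O$-part with total dimension $k\min(a_O,b_O)$. Fill the remaining space with copies of the predictor's $O$-parts, of total dimension $k(b_O-a_O)_+$ for each $O$.

The result has type $\sigma^{\oplus k}$. The removed and inserted parts share no irreducible of $C$, so $Z$ is the projection onto the kept part. Equality holds in (3).

If $C$ is not normal in $G$, it is not normal in one factor, say $A$. Let $C'$ be its normal closure in $A$. For the regular target and trivial type, $\Delta=1-1/|C|$ and $\delta_A=1-1/|C'|>\Delta$. Theorem 4 gives $\bar c>2\Delta$. □

## B The Quaternion Calculation

*Proof of Proposition 7.* Put $x=\rho(i)$, $y=\rho(j)$ and $K_t=t(ij)$. Let $\Pi$ project onto the negative eigenspace of $M=x^2=y^2$. It commutes with $x$ and $y$. As in [10, Appendix D],

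$$
\mathcal L=\tfrac12\big(\|xy-K_t\|_F^2+\|Mxy+K_t\|_F^2\big)=2d-2\operatorname{Re}\operatorname{tr}(K_t^*\Pi xy).
$$

Since $K_t$ is anti-Hermitian, only the anti-Hermitian part of $\Pi xy$ contributes. On $\operatorname{ran}\Pi$ we have $x^*=-x$ and $y^*=-y$, so this part is $J=\Pi(xy-yx)/2$.

The normal contraction $J$ anticommutes with $x$, so its nonzero eigenvalues come in opposite pairs. Therefore $\operatorname{Re}\operatorname{tr}(K_t^*J)\le\operatorname{rank}J\le2\lfloor m/2\rfloor$.

For equality, keep $\lfloor m/2\rfloor$ blocks of the target. On their complement take $x=y$ diagonal, with one entry $\mathrm i$ if $m$ is odd and all other entries $1$. □

## C Undecidability of the Tiling Problem

We use two known results.

**Quantum three-colouring** ([3]; [7, Theorem 6.4]). For a finite graph, with repeated edges allowed, set

$$
\operatorname{col}=\inf\ \mathbb E_{uv}\sum_{a=1}^3\tau(P_{ua}P_{va}).
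$$

The average is over edges. The infimum is over all dimensions and all matrix projections with $P_{v1}+P_{v2}+P_{v3}=I$ at each vertex. Thus $1-\operatorname{col}$ is the noncommutative Max-3-Cut value per edge. There is $\varepsilon_0>0$ for which distinguishing $\operatorname{col}=0$ from $\operatorname{col}\ge\varepsilon_0$ is undecidable.

**Property (T)** ([1, Chapter 1]). The group $\Gamma=\mathbb Z^3\rtimes\mathrm{SL}_3(\mathbb Z)$ has generators $g_1,\dots,g_s$ and a constant $K_0$ with the following property. In every unitary representation, each vector $v$ is within $K_0\max_j\|g_jv-v\|$ of the invariant subspace.

Implied constants in this appendix are absolute. For Hermitian $y$ and a projection $p$, we have $\|y-p\|_2^2=\tau(y^2)+\tau(p(I-2y))$. Hence $1_{[1/2,\infty)}(y)$ is a nearest projection to $y$. Its distance from $y$ is at most $2\|y^2-y\|_2$.

*Proof of Proposition 9.*

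**From edges to triples.** This step uses standard rounding arguments; compare [7, Section 2]. For each edge $e=uv$, list five triples of variables:

$$
(u1,u2,u3),\qquad(v1,v2,v3),\qquad(ua,va,ea)\quad(a=1,2,3).
$$

Given projections $p_x$ for the variables, a triple has error $\|\sum_xp_x-I\|_2$, where the sum is over its three variables. Let $\epsilon$ be the root mean square of these errors.

If $\operatorname{col}=0$, then $\epsilon$ can be made arbitrarily small. Take $p_{va}=P_{va}$, and let $p_{ea}$ be a nearest projection to $y=I-P_{ua}-P_{va}$. Since $y^2-y=P_{ua}P_{va}+P_{va}P_{ua}$, the squared error is at most $16\tau(P_{ua}P_{va})$.

Conversely, $\operatorname{col}=O(\epsilon)$ for any assignment. If a triple $p_1,p_2,p_3$ has error $\delta$, then

$$
\|p_1p_2\|_2^2\le\tau\big(p_1(p_1+p_2+p_3-I)\big)\le\delta .
$$

For a vertex triple, put $y=(I-p_1)p_2(I-p_1)$, so that $\|y-p_2\|_2\le2\sqrt\delta$. The projections $P_1=p_1$, $P_2=1_{[1/2,\infty)}(y)$ and $P_3=I-P_1-P_2$ satisfy $\|P_a-p_a\|_2=O(\sqrt\delta)$. Applying the displayed inequality also to the edge triples bounds $\sum_a\|P_{ua}P_{va}\|_2^2$ by a constant times the sum of the five errors of $uv$. Averaging over edges proves the claim.

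**From triples to a bounded array.** Let $\Omega$ be the set of positions in the listed triples, and let $\Omega_x$ be the positions holding the variable $x$. Let $S$ shift the three positions of every triple cyclically. Let $\mathcal K$ be the group of signed permutations of $\mathbb C^\Omega$ that preserve each subspace $\mathbb C^{\Omega_x}$. Its commutant is spanned by the projections $1_{\Omega_x}$.

Choose a prime $\ell$ such that $\Xi=\mathbb F_\ell^3\setminus\{0\}$ has at least $|\mathcal K|$ elements. Choose $h:\Xi\to\mathcal K$ taking every value at least $|\Xi|/(2|\mathcal K|)$ times. Define a monomial representation of $\Gamma$ on $\mathbb C^\Xi$, with basis $(b_\chi)$, by

$$
\pi(v)b_\chi=e^{2\pi\mathrm i\,v\cdot\chi/\ell}b_\chi\quad(v\in\mathbb Z^3),\qquad \pi(g)b_\chi=b_{g^{-T}\chi}\quad(g\in\mathrm{SL}_3(\mathbb Z)).
$$

It is irreducible, because the basis vectors carry distinct characters of $\mathbb Z^3$ and are permuted transitively.

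On $\mathbb C^N=\mathbb C^\Omega\otimes\mathbb C^\Xi$, put

$$
T_0=\sum_\chi h(\chi)\otimes b_\chi b_\chi^*,\qquad T_j=I\otimes\pi(g_j)\quad(1\le j\le s).
$$

The array has $r=s+2$ rows: $(I,S,S^2)$, and $(T_j,S,S^2)$ for $0\le j\le s$.

An assignment gives the projection

$$
p'=\sum_x1_{\Omega_x}\otimes I\otimes p_x.\tag{4}
$$

It commutes with every $T_j$, and every row has error $\epsilon$. Moreover $|3\tau(p')-1|\le\epsilon$, so its trace can be corrected to $1/3$ by a change of norm at most $\sqrt\epsilon$. Thus $\operatorname{col}=0$ implies $\operatorname{def}(U)=0$.

Conversely, suppose $\operatorname{def}(U,p)\le\eta^2$. Subtracting the first row from the others gives $\|T_jpT_j^*-p\|_2=O(\eta)$ for all $j$. Apply property (T) to conjugation by $\pi$. By Schur's lemma, $p$ is within $O(\eta)$ of $y\otimes I_\Xi$ for a Hermitian $y$ on $\mathbb C^\Omega\otimes\mathbb C^k$. The estimate for $T_0$ now gives

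$$
\|y-\mathbb E_{g\in\mathcal K}\,gyg^*\|_2^2=\tfrac12\,\mathbb E_{g\in\mathcal K}\|gyg^*-y\|_2^2\le\mathbb E_\chi\|h(\chi)yh(\chi)^*-y\|_2^2=O(\eta^2).
$$

So $p$ is within $O(\eta)$ of a Hermitian matrix $\sum_x1_{\Omega_x}\otimes I\otimes y_x$. Rounding that matrix to a nearest projection gives a $p'$ of the form (4) with $\|p-p'\|_2=O(\eta)$. The first row shows that its assignment has $\epsilon=O(\eta)$. Hence $\operatorname{col}=O(\sqrt{\operatorname{def}(U)})$, and the proposition follows from the colouring theorem. □

## D Proof of Proposition 10

Implied constants now depend only on $q$. We work with $k$ copies and put $m=rnNk$. Then $D=m/w^2+kd_1$ and $kd_1\le m/n$, so

$$
m/D=w^2+O(1/n).\tag{5}
$$

### D.1 Constituents and principal angles

Let $\mathbf f=w(1,\dots,1)\in\mathbb C^{q+3}$. Inside $\mathcal H^{\oplus k}$, let $E$ project onto the blocks with $i\le3$, and let $F$ project onto $\mathbb C^r\otimes\mathbf f\otimes\mathbb C^n\otimes\mathbb C^{Nk}$. Let $E'$ and $F'$ be their complements in $\mathcal H^{\oplus k}$. All four projections vanish on the copies of $t_1$.

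The *moved dimension* of a representation is the codimension of its $C$-fixed subspace. The isotypic components of $t_0^{\oplus k}$ are as follows.

| Factor | Projection | Irreducible | Moved fraction |
|---|---|---|---|
| $A$ | $E$ | $\mathbb C^{3r}\otimes\mathbb C^n$ | $(q-1)/n$ |
| $A$ | $E'$ | $\mathbb C^q\otimes\mathbb C^n$ | at least $1/2$ |
| $B$ | $F$ | $\mathbb C^r\otimes\mathbb C^n$ | $(q-1)/n$ |
| $B$ | $F'$ | $\mathbb C^r\otimes\mathbf f^\perp\otimes\mathbb C^n$ | at least $1/4$ |

The two inequalities follow from $\lambda\otimes\zeta\cong\lambda^{\oplus n}$ and $\mathbf f^\perp|_C\cong\lambda\oplus I_2$.

For $y\in M_{Nk}$, let $[y]$ act on block $(j,i)$ as $I_n\otimes U_{ji}yU_{ji}^*$ when $i\le3$, and as zero elsewhere. By Schur's lemma, these are exactly the operators supported on $\operatorname{ran}E$ that commute with $t(A)$. Direct compression gives

$$
F[y]F\cong w^2\bigoplus_{j=1}^r\Big(I_n\otimes\sum_{i=1}^3U_{ji}yU_{ji}^*\Big),\qquad\operatorname{tr}(F[y])=w^2\operatorname{tr}[y].\tag{6}
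$$

Let $p$ be a projection with $\tau(p)=1/3$, and put $P=[p]$. Both $P$ and $F$ have rank $m$. The singular value decomposition gives orthonormal bases $(e_l)$ and $(f_l)$ of their ranges with

$$
\langle e_l,f_l\rangle=ws_l\ge0,\qquad \langle e_l,f_{l'}\rangle=0\quad(l\ne l').
$$

Put $\xi_l=s_l^2-1$. By (6),

$$
-1\le\xi_l\le2,\qquad\sum_l\xi_l=0,\qquad\frac1m\sum_l\xi_l^2=\operatorname{def}(U,p).\tag{7}
$$

### D.2 A trisection inequality

**Lemma 11.** *There are $b\in\mathbb R$ and $\kappa'>0$, depending only on $w$, with the following property. Let $e,f$ be unit vectors with $\langle e,f\rangle=ws$, where $0\le s\le\sqrt3$, and put $\xi=s^2-1$. For all vectors $x,y$,*

$$
ws\operatorname{Re}\langle x,y\rangle+w\gamma\Big(\operatorname{Re}\langle e,x\rangle-\|x\|^2+\operatorname{Re}\langle f,y\rangle-\|y\|^2-\frac\xi2\|x\|^2\Big)\le w\gamma^3+b\xi-\kappa'\xi^2 .
$$

*Proof.* Put $u=\gamma^2\in(3/4,1)$ and $a=(1+s^2)/2$. The triple-angle formula gives $w/\gamma=4u-3$. After division by $w\gamma$, the left side is $\operatorname{Re}\langle e,x\rangle+\operatorname{Re}\langle f,y\rangle$ minus the quadratic form in $(x,y)$ with matrix

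$$
\begin{pmatrix}a&-s/(2\gamma)\\-s/(2\gamma)&1\end{pmatrix}.
$$

Its determinant $a-s^2/(4u)$ is positive. Completing the square, the maximum over $x,y$ is

$$
\frac{1+a+(4u-3)s^2}{4a-s^2/u}=u\left(1+\frac{(2u-\frac32)\,\xi}{\alpha+\beta\xi}\right),\qquad\alpha=4u-1,\quad\beta=2u-1 .
$$

Here $2u-\frac32>0$, and $0<\alpha+\beta\xi\le5$ for $-1\le\xi\le2$. The claim follows from

$$
\frac{\xi}{\alpha+\beta\xi}=\frac\xi\alpha-\frac{\beta\xi^2}{\alpha(\alpha+\beta\xi)}\le\frac\xi\alpha-\frac{\beta\xi^2}{5\alpha}.\qquad\square
$$

### D.3 The lower bound

Let $\rho$ be any predictor of type $\sigma^{\oplus k}$. Its moved dimension is $(q-1)m/n$.

The range of $XE$ is a subrepresentation of $\rho|_A$ and is a multiple of the first irreducible in the table. Hence $\operatorname{rank}(XE)\le m$. The same argument shows that $XE'$ and $YF'$ have rank $O(m/n)$. The copies of $t_1$ have total dimension at most $m/n$. Since $X$ and $Y$ are contractions, the matrices $X_0=XE$ and $Y_0=YF$ satisfy

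$$
\operatorname{tr}(X^*Y)=\operatorname{tr}(X_0^*Y_0)+O(m/n).\tag{8}
$$

The matrix $X_0^*X_0$ commutes with $t(A)$ and is supported on $\operatorname{ran}E$. Its support projection is therefore $[p_0]$, with $3rn\operatorname{rank}p_0\le m$. Enlarge $p_0$ to a projection $p$ of rank $Nk/3$. Then $X_0=X_0P$ for $P=[p]$.

Take the principal vectors for this $p$, and put $x_l=X_0e_l$ and $y_l=Y_0f_l$. Then

$$
\operatorname{tr}(X_0^*Y_0)=\sum_lws_l\langle x_l,y_l\rangle .
$$

Equation (2) gives

$$
\sum_l\langle e_l,x_l\rangle=\sum_l\|x_l\|^2,\qquad\sum_l\langle f_l,y_l\rangle=\sum_l\|y_l\|^2 .
$$

Also $X_0f_l=ws_lx_l$. The trace identity in (6), applied to $X_0^*X_0$, therefore gives

$$
\sum_l\xi_l\|x_l\|^2=0 .
$$

Sum Lemma 11 over $l$. By the last three identities, the terms in parentheses sum to zero. Using (7), we obtain

$$
\operatorname{Re}\operatorname{tr}(X_0^*Y_0)\le m\big(w\gamma^3-\kappa'\operatorname{def}(U)\big).
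$$

Since $\operatorname{def}(U)\le4$, equations (1), (5) and (8) yield

$$
\mathcal L(\rho)/D\ge c_*+2w^2\kappa'\operatorname{def}(U)-O(1/n).
$$

This holds for every $k$ and $\rho$, which proves the lower bound.

### D.4 The upper bound

Fix any $k$ and any projection $p$ with $\tau(p)=1/3$. Put $\eta^2=\operatorname{def}(U,p)+1/n\le5$.

**The predictor.** Both $P$ and $F$ act as the identity in the factor $\mathbb C^n$. Choose their principal vectors by tensoring principal vectors in the other factors with the standard basis of $\mathbb C^n$. Call an index *moved* if its basis vector is among the first $q$. There are $qm/n$ moved indices. Each $t(c)$ permutes the moved $e_l$ and the moved $f_l$ by the same permutation of indices, and fixes the others.

The planes $\operatorname{span}(e_l,f_l)$ are mutually orthogonal. Put $\theta_l=\arccos(ws_l)$. For an unmoved index, let $g_l$ and $g_l'$ be the unit vectors one third and two thirds of the way along the arc from $e_l$ to $f_l$. For a moved index, let both be its midpoint. Define partial isometries

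$$
V=\sum_lg_le_l^*,\qquad V'=\sum_lg_l'f_l^*,
$$

and set

$$
\rho(a)=Vt(a)V^*+I-VV^*,\qquad\rho(b)=V't(b)V'^*+I-V'V'^* .
$$

These are representations, because $V^*V=P$ commutes with $t(A)$ and $V'^*V'=F$ commutes with $t(B)$. On $C$, both permute the moved vectors $g_l=g_l'$ in the same way and fix their orthogonal complement. They therefore define a predictor. Its type contains $m/n=rNk$ copies of $\lambda$ and is otherwise trivial, so it equals $\sigma^{\oplus k}$.

**Its averaged intertwiners.** Write $\mathsf E_H(T)=\mathbb E_{h\in H}\,t(h)Tt(h)^*$, which is a contraction in Frobenius norm. By the table, all vectors fixed by $t(A)$ or by $t(B)$ lie in the copies of $t_1$. Hence

$$
\|X-V\mathsf E_A(V^*)\|_F\le\sqrt{m/n},\qquad\|Y-V'\mathsf E_B(V'^*)\|_F\le\sqrt{m/n}.\tag{9}
$$

Since $\cos\theta_l\le\sqrt{3/5}$, the numbers $\sin\theta_l$ are bounded away from zero. Also $|s_l-1|\le|\xi_l|$, so $\theta_l=3\phi+O(|\xi_l|)$. Define

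$$
V_0=\frac{\sin2\phi}{\sin3\phi}\,P+\frac{\sin\phi}{w\sin3\phi}\,FP .
$$

For an unmoved index,

$$
Ve_l=\frac{\sin(2\theta_l/3)\,e_l+\sin(\theta_l/3)\,f_l}{\sin\theta_l},\qquad V_0e_l=\frac{\sin2\phi\;e_l+s_l\sin\phi\;f_l}{\sin3\phi}.
$$

These differ by $O(|\xi_l|)$. For a moved index the difference is $O(1)$. By (7), $\|V-V_0\|_F=O(\eta\sqrt m)$.

The matrix $\mathsf E_A(F)$ is supported on $\mathcal H^{\oplus k}$ and commutes with $t(A)$, so it commutes with the isotypic projection $E$. Pairing it with every $[y]$ and using (6) shows that $\mathsf E_A(F)E=w^2E$. Since $w=\cos3\phi$,

$$
\mathsf E_A(V_0)=\frac{\sin2\phi+\cos3\phi\,\sin\phi}{\sin3\phi}\,P=\gamma P .
$$

With (9), this gives $\|X-\gamma V\|_F=O(\eta\sqrt m)$.

Similarly, $\mathsf E_B(V'^*)$ commutes with $F$. Because $V'^*=FV'^*$, it equals $\mathsf E_B(V'^*F)$. The matrix $V'^*F$ is diagonal in the basis $(f_l)$, with entry $\cos(\theta_l/3)=\gamma+O(|\xi_l|)$ at each unmoved index. Thus $\|V'^*F-\gamma F\|_F=O(\eta\sqrt m)$, and (9) gives $\|Y-\gamma V'\|_F=O(\eta\sqrt m)$.

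**Its loss.** For unmoved indices, $\langle g_l,g_l'\rangle=\cos(\theta_l/3)$. By (7) and Cauchy–Schwarz,

$$
\operatorname{tr}(V^*V')=\sum_l\cos\theta_l\,\langle g_l,g_l'\rangle=m\big(w\gamma+O(\eta)\big).
$$

Since $\|V\|_F=\|V'\|_F=\sqrt m$, it follows that $\operatorname{Re}\operatorname{tr}(X^*Y)=m(w\gamma^3+O(\eta))$. Equations (1) and (5) give

$$
\bar c_t(\sigma)\le\mathcal L(\rho)/D=c_*+O(\eta).
$$

Taking the infimum over $k$ and $p$ proves the upper bound. □
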